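\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{A Short Proof for Similarity Search in Dynamic Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-hashing is the usual tool for finding users with similar item sets, but a stored minimum is lost once its item is deleted.
Bury, Schwiegelshohn, and Sorella proved that locality sensitive hashing for the Jaccard index is nevertheless possible in dynamic data streams, with constant update time and $O(\log^2|U|)$ bits per user for a universe $U$ and fixed accuracy.
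We give a short, self-contained proof of their theorem.
The analysis consists of one inclusion--exclusion estimate and one integral, and it uses no concentration inequality.
It also yields better parameters: every pair of sets collides with probability within a factor $1\pm\varepsilon$ of its similarity, and for failure probability $\delta$ a user needs only $O(\log^2|U|/\min(\varepsilon,\delta))$ bits.
\end{abstract}

\section{Introduction}

Recommending items, detecting duplicates, and clustering all start by finding the similar pairs in a large collection of sets.
\emph{Locality sensitive hashing} (LSH) avoids comparing all pairs.
Each set receives a short fingerprint, similar sets are likely to receive the same one, and only sets with matching fingerprints are examined.
For the Jaccard index, the classical fingerprint is the first item of the set in a random order of the universe.

This fingerprint is easy to update while a set grows.
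When its first item is removed, however, we need the second, and a small-space algorithm may have forgotten it.
Bury, Schwiegelshohn, and Sorella~\cite{BSS} overcame this obstacle.
Their main result (Theorem~5.1 in the arXiv version) states that, for all $0<\varepsilon,\delta,r_1,r_2<1$, a
\begin{equation}\label{eq:bss}
\left(r_1,\ r_2,\ (1-\varepsilon)r_1,\ \frac{6r_2}{\delta\,(1-(\varepsilon/5)\sqrt{2r_1})}\right)\text{-sensitive}
\end{equation}
LSH can be maintained in a dynamic stream with probability $1-\delta$, using $O(\varepsilon^{-4}\delta^{-5}r_1^{-2}\log^2|U|)$ bits per user and $O(1)$ update time.

Their proof subsamples the universe at many rates and shows that a suitable rate preserves the similarity.
This takes variance bounds for the numerator and the denominator, Chebyshev's inequality for similar pairs, and Markov's inequality for dissimilar ones.
A cardinality filter then finds a rate shared by both sets, a bound on the sample size permits perfect hashing, and a min-hash is finally applied to the hashed sample.

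\subsection{Contributions}

We prove the same theorem without preserving the similarity of any sample.
We round hash values to a few significant bits and keep a count and a sum for each rounded value.
The fingerprint is the item with the smallest rounded value, provided that this item is unique and its value is not unusually large.
Two sets then share a fingerprint exactly when a common item comes first in their union and passes the cutoff.
All that is left is to compute the probability of this event for one item.

The same calculation covers similar pairs, dissimilar pairs, and the failure probability.
It replaces the last entry of~\eqref{eq:bss} by $(1+\varepsilon)r_2$ and removes $r_1$ from the space bound.
The update time remains an absolute constant, independent of all parameters.
The building blocks are known, and Section~\ref{sec:related} attributes them. Our contribution is to combine them so that so little needs to be proved.

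\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$, and take logarithms to base $2$.
Each of $n$ users has a \emph{profile}, which is a subset of $U=\{1,\dots,|U|\}$ with $|U|\ge2$.
The Jaccard index is $S(A,B)=|A\cap B|/|A\cup B|$, with $S(\emptyset,\emptyset)=1$.
A distribution over functions $H$ on profiles is \emph{$(r_1,r_2,p_1,p_2)$-sensitive} if $\Prob{H(A)=H(B)}$ is at least $p_1$ whenever $S(A,B)\ge r_1$, and at most $p_2$ whenever $S(A,B)\le r_2$.

An update $(i,j,\sigma)$ inserts item $j$ into the profile of user $i$ if $\sigma=1$, and deletes it if $\sigma=-1$.
As in~\cite{BSS}, the profiles remain sets throughout, and the stream does not depend on the algorithm's random choices.
Arithmetic on $O(\log|U|)$-bit words, including locating the leading bit, takes constant time.

We use two textbook hash families~\cite{CW}. Let $p>|U|$ be a prime.
For uniform $\alpha\ne0$ and $\beta$ in $\mathbb F_p$, the map $x\mapsto((\alpha x+\beta)\bmod p)\bmod w$ is \emph{universal}: two distinct items collide with probability at most $1/w$.
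A uniformly random polynomial of degree at most two over $\mathbb F_p$ is \emph{3-wise independent}: its values at any three distinct items are independent and uniform.
We represent these values by the integers in $[p]$.

\section{Related Work}\label{sec:related}

\subsection*{Locality Sensitive Hashing}

Min-hashing goes back to Broder et al.~\cite{Bro,BCFM}, and the notion of sensitivity to Indyk and Motwani~\cite{IM}.
Indyk~\cite{Ind} showed that $O(\log(1/\varepsilon))$-wise independence makes every item of a set the minimum with the right probability, up to a factor $1\pm\varepsilon$.
P\u{a}tra\c{s}cu and Thorup~\cite{PT} proved a matching lower bound; see Chen et al.~\cite{CHLW} for a recent account and extension.
The upper bound is proved by conditioning on the hash value of one item, and then using inclusion--exclusion if this value is small and a high-moment tail bound if it is large.
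We borrow the conditioning and the use of inclusion--exclusion. Our cutoff makes the tail bound unnecessary.

To obtain constant time, we split the items into buckets and give each bucket its own hash function.
This device is familiar from perfect hashing~\cite{FKS} and from pseudorandom generators for combinatorial rectangles~\cite{ASWZ,Lu}, and Lemma~\ref{lem:empty} is an elementary instance of it.
Chen, Huang, and Li~\cite{CHL} use the same layout for min-wise hashing. They aim at optimal seed length and rely on extractors and on Indyk's theorem.
Twisted tabulation~\cite{DT} gives approximate min-wise hashing in constant time, but needs tables of size $|U|^{\Omega(1)}$.

\subsection*{Profile Sketching}

Keeping counters on geometric scales and reading off an isolated item is the standard method of $\ell_0$ sampling, due to Frahling, Indyk, and Sohler~\cite{FIS} and to Cormode, Muthukrishnan, and Rozenbaum~\cite{CMR}; see also the survey~\cite{CF}.
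Ganguly, Garofalakis, and Rastogi~\cite{GGR} used related sketches to estimate the sizes of set expressions under deletions.
We regard it as folklore that an $\ell_0$ sampler driven by a min-wise family can serve as a min-hash.
That route depends on Indyk's theorem, and with polynomial hashing its update time grows as $\varepsilon$ decreases.
Rounding min-hash values to floating-point numbers is the idea behind the insertion-only HyperMinHash sketch of Yu and Weber~\cite{YW}.
Clementi et al.~\cite{CGPS} maintain min-hash signatures under deletions, in a model where the full set may occasionally be reread.
We are not aware of an earlier simplification of the proof in~\cite{BSS}.

\section{A simple LSH for dynamic data streams}

We prove the theorem of~\cite{BSS} in the following sharper form.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon,\delta,r_1,r_2<1$ and $\eta=\min(\varepsilon,\delta)$.
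There is an $(r_1,r_2,(1-\varepsilon)r_1,(1+\varepsilon)r_2)$-sensitive distribution over hash functions $H$ for the Jaccard index, and a dynamic streaming algorithm that maintains it in the following sense.
\begin{enumerate}
\item For any two profiles $A,B$ at any fixed point of the stream, the algorithm reports $H(A)$ and $H(B)$ with probability at least $1-\delta$, and otherwise announces failure. The sensitivity bounds also hold conditioned on success.
\item The algorithm uses $O(\eta^{-1}\log^2|U|)$ bits per user and $O(\eta^{-1}\log^3(2/\eta)\log|U|)$ bits shared by all users. The worst-case update time is $O(1)$.
\end{enumerate}
\end{theorem}

This contains the original statement.
The last entry of~\eqref{eq:bss} exceeds $6r_2>(1+\varepsilon)r_2$.
Moreover, both space terms are $O(\eta^{-4}\log^2|U|)$, and $\eta^{-4}\le\varepsilon^{-4}\delta^{-5}r_1^{-2}$, so the original space bound holds even if every user is charged for the shared bits.
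As in the proof in~\cite{BSS}, the success probability refers to a fixed pair of profiles.

We first define $H$ and compute its collision probability, and afterwards show how to evaluate it on a stream.

\subsection{Sensitivity Bounds}

Let $t=2^s$ be the smallest power of two with $t\ge20/\eta$.
If $t>|U|$, we can afford to store every profile as a bit vector, together with one uniformly random permutation of $U$. Ordinary min-hashing then proves the theorem.
So assume $t\le|U|$, fix a prime $p$ with $t|U|\le p\le2t|U|$, and set $w=16s^3t$.

\paragraph{Hash values.}
Independently draw a universal function $g$ from $U$ to a set of $w$ buckets and, for each bucket $b$, a 3-wise independent function $h_b:U\to[p]$.
The \emph{value} of item $x$ is
\[ \pi(x)=h_{g(x)}(x). \]

\paragraph{Cells.}
We round each $v\in[p]$ to its $s+1$ leading bits. Formally, $v$ lies in the \emph{cell} numbered
\[ c(v)=at+\lfloor v/2^a\rfloor,\qquad\text{where } a=\max\{0,\lfloor\log v\rfloor-s\}. \]
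The map $c$ is nondecreasing, so it cuts $[p]$ into $O(t\log p)$ intervals.
The cell of $v$ has at most $2^a$ elements, and $v\ge t2^a$ if $a>0$.
Hence the largest element $\overline v$ of this cell satisfies
\begin{equation}\label{eq:round}
v\le\overline v\le\lambda v,\qquad\text{where }\lambda=1+1/t.
\end{equation}

\paragraph{Fingerprints.}
An item $x\in A$ \emph{leads} $A$ if all other items of $A$ have their values in later cells, that is, if $\pi(y)>\overline{\pi(x)}$ for all $y\in A\setminus\{x\}$.
For nonempty $A$, let
\[
H(A)=\begin{cases}
x&\text{if $x$ leads $A$ and $\pi(x)\le sp/|A|$,}\\
\bot_A&\text{if there is no such $x$.}
\end{cases}
\]
Here $\bot_A$ is a failure symbol private to the set $A$, so failures never make distinct sets collide. We put $H(\emptyset)=0$.

\medskip
The first lemma says that, near the bottom of the range, $\pi$ behaves like a fully random function.

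\begin{lemma}\label{lem:empty}
Let $x\in U$, $D\subseteq U\setminus\{x\}$, $v,z\in[p]$, and $u=z/p$. Then $\pi(x)$ is uniform on $[p]$, and
\[
\Bigl|\,\Prob{\pi(y)>z\text{ for all }y\in D\;\middle|\;\pi(x)=v}-(1-u)^{|D|}\Bigr|\le\frac{(|D|u)^2}{2w}.
\]
\end{lemma}

\begin{proof}
For every fixed $g$ the value $\pi(x)$ is uniform, so conditioning on it does not change the distribution of $g$.
Fix $g$ and condition on $\pi(x)=v$.
The condition involves only $h_{g(x)}$, so the buckets remain independent.
Within a bucket, the values of the items of $D$ remain uniform and pairwise independent.

Suppose that bucket $b$ holds $d_b$ items of $D$, and let $q_b$ be the probability that all their values exceed $z$.
Inclusion--exclusion, cut off after single events and after pairs, gives
\[ 1-d_bu\ \le\ q_b\ \le\ 1-d_bu+\binom{d_b}{2}u^2. \]
The same bounds hold for $(1-u)^{d_b}$, which is the corresponding probability for independent values.
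Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors, so
\[ \Bigl|\prod_b q_b-(1-u)^{|D|}\Bigr|\le u^2\sum_b\binom{d_b}{2}. \]
The last sum counts the pairs in $D$ that collide under $g$. Its expectation is at most $|D|^2/(2w)$, and averaging over $g$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:collide}
For all nonempty $A,B\subseteq U$,
\[ (1-4/t)\,S(A,B)\ \le\ \Prob{H(A)=H(B)\in U}\ \le\ (1+1/t)\,S(A,B). \]
\end{lemma}

\begin{proof}
Let $m=|A\cup B|$ and $\tau=\min\{1,\,s/|A|,\,s/|B|\}$.
Since $m/2\le\max(|A|,|B|)\le m$, we have $\tau\le2s/m$ and $(1-\tau)^m\le e^{-s}\le1/t$.

Both sets have the fingerprint $x\in U$ if and only if $x\in A\cap B$, $x$ leads $A\cup B$, and $\pi(x)\le\tau p$.
Fix $x\in A\cap B$ and let $P$ be the probability of this event.
The events for different $x$ are disjoint, so it suffices to show that $1-4/t\le mP\le1+1/t$.

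Let $f(u)=(1-u)^{m-1}$ for $0\le u\le1$, and $f(u)=0$ for $u>1$.
For each value $v\le\tau p$ of $\pi(x)$, apply Lemma~\ref{lem:empty} with $D=(A\cup B)\setminus\{x\}$ and $z=\overline v$.
By~\eqref{eq:round}, we have $|D|u\le2m\tau\le4s$ in each application. Therefore
\[
Q:=\frac1p\sum_{1\le v\le\tau p}f(\overline v/p)
\qquad\text{satisfies}\qquad
|P-Q|\le\tau\cdot\frac{(4s)^2}{2w}\le\frac{16s^3}{wm}=\frac1{tm}.
\]
It remains to compare $Q$ with an integral.
The function $f$ is nonincreasing with values in $[0,1]$, so~\eqref{eq:round} gives $Q\le\int_0^1f(u)\,du=1/m$ and
\[
Q\ \ge\ \int_0^\tau f(\lambda u)\,du-\frac1p
\ \ge\ \frac1\lambda\int_0^\tau f(u)\,du-\frac1p
\ =\ \frac{1-(1-\tau)^m}{\lambda m}-\frac1p
\ \ge\ \frac{1-3/t}{m}.
\]
The last step uses $(1-\tau)^m\le1/t$, $1/\lambda\ge1-1/t$, and $p\ge tm$.
\end{proof}

\subsection{Streaming Implementation}

For user $i$ and cell $k$, we store the number $N^{(i)}_k$ of items in the profile whose value lies in that cell, and the sum $T^{(i)}_k$ of these items.
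All counters start at zero.
Algorithm~\ref{alg:update} maintains them, and Algorithm~\ref{alg:query} reads off the fingerprint.

\begin{algorithm}[ht]
\caption{Processing an update}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE An update $(i,j,\sigma)$
\STATE $k\gets c(\pi(j))$
\STATE $N^{(i)}_k\gets N^{(i)}_k+\sigma$ and $T^{(i)}_k\gets T^{(i)}_k+\sigma j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Reporting a fingerprint}\label{alg:query}
\begin{algorithmic}[1]
\REQUIRE A user $i$
\STATE $N\gets\sum_kN^{(i)}_k$; \textbf{if} $N=0$ \textbf{then return} $0$
\STATE $k\gets$ the first cell with $N^{(i)}_k>0$
\STATE \textbf{if} $N^{(i)}_k=1$ and $\pi(T^{(i)}_k)\le sp/N$ \textbf{then return} $T^{(i)}_k$ \textbf{else} announce failure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A profile $A$ has a leader exactly when its first occupied cell has count one, and the sum in that cell is then the leader.
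So Algorithm~\ref{alg:query} returns $H(A)$ unless $H(A)=\bot_A$.
By Lemma~\ref{lem:collide} with $B=A$, this exception has probability at most $4/t$.
Hence the event $E$ that both $H(A)$ and $H(B)$ are reported has probability at least $1-8/t\ge1-\delta$.

If $A=B$, or if exactly one of the sets is empty, the collision probability is $1$ or $0$, respectively, and equals $S(A,B)$.
In all other cases, a collision means $H(A)=H(B)\in U$, and this implies $E$.
Conditioning on $E$ thus multiplies the probability in Lemma~\ref{lem:collide} by a factor between $1$ and $1/(1-8/t)$.
With or without the conditioning, the collision probability lies between
\[
(1-4/t)\,S(A,B)\ge(1-\varepsilon)\,S(A,B)
\qquad\text{and}\qquad
\frac{t+1}{t-8}\,S(A,B)\le(1+\varepsilon)\,S(A,B),
\]
because $t\ge20/\varepsilon$. This proves the sensitivity bounds.

Since $t\le|U|$, all stored numbers have $O(\log|U|)$ bits.
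Each user has $O(t\log|U|)$ counters, and the hash functions have $O(w)=O(t\log^3t)$ coefficients in total.
As $t=O(1/\eta)$, the space bounds follow.
An update evaluates $g$, one quadratic polynomial, and $c$, and then changes two counters. This takes $O(1)$ time.
\end{proof}

The gap between similar and dissimilar pairs can be amplified in the usual way.
Run $\ell b$ independent copies, arrange them in $b$ bands of $\ell$ copies, and output a pair if it matches on a whole band, counting a failure as a mismatch.
By Lemma~\ref{lem:collide}, a pair of nonempty profiles is output with probability $1-(1-q^\ell)^b$ for some $q\in(1\pm\varepsilon)S(A,B)$.
Space and update time grow by the factor $\ell b$, as they do for ordinary min-hashing.
This step, which is not part of the theorem, is organized differently in~\cite{BSS}, where the repeated min-hashes are drawn at query time from a single table.

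\section{Conclusion}

We have shown that a rounded min-hash, stored as one count and one sum per cell, is a locality sensitive hash for the Jaccard index in dynamic streams.
Bucketing lets second-order inclusion--exclusion do the work of high independence, and the cutoff removes the range in which tail bounds would be needed.
This gives the main theorem of Bury, Schwiegelshohn, and Sorella with less space, and with a gap between the two collision probabilities for all $r_2<r_1$ once $\varepsilon$ is small enough.
It would be interesting to find an equally short argument for the other rational set similarities that they consider.

\end{document}
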